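# Complexity of Combinatorial Market Makers by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fortnow, Lambert, Pennock, and Wortman proved that prices, the cost function, and payments under Hanson's logarithmic market scoring rule (LMSR) are #P-hard to compute for subset betting, pair betting, and Boolean betting on two events. We derive all of these statements from one short estimate. Suppose a trader bets heavily on a list of constraints, one after another. The number of outcomes that meet the constraints so far, times the price of the next constraint, rounds to the number that also meet the next one. The market's normalizing constant therefore never has to be recovered from its prices. For prices, the argument extends to every symmetric convex market maker with bounded loss.

## 1 Introduction

The price of a bet can be read as a probability. In a *combinatorial prediction market*, these probabilities concern an exponentially large set of outcomes, such as the finishing orders of a horse race or the joint results of many elections. An *automated market maker* must quote a price for each permitted bet, and the best known rule for doing so is Hanson's LMSR [7, 8].

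Chen et al. [3] showed that running LMSR is #P-hard even if the only bets have the form "horse A comes third," or "horse A is ahead of horse B," or a disjunction of two events, or a conjunction of two events. In each of these four languages, the hardness holds separately for instantaneous prices, for the cost function, and for payments.

In this paper we give a simpler proof of that whole result. Let $n_t$ be the number of outcomes in which the bets $E_1,\dots,E_t$ all win. After enough shares of these bets have been bought,

$$n_{t+1}=\text{the integer nearest to }\ n_t\times(\text{price of }E_{t+1}).$$

A trader who knows the total number of outcomes can thus count solutions by asking for a price, multiplying, rounding, and buying. Section 4 proves this recurrence. Sections 5 and 6 only have to name the bets for each language. Section 7, which the main proof does not need, carries the recurrence over to other market makers.

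## 2 Related work

Chen, Fortnow, Nikolova, and Pennock [4] introduce subset betting and pair betting, and study them for an auctioneer who matches orders.

Chen, Goel, and Pennock [5] prove that general LMSR pricing for tournaments is #P-hard, and give a closed formula for the cost of a trade in terms of the current price. Hossain, Wang, and Yu [9] show that LMSR on any set system is equivalent to a range query problem. Both works supply general ways to track the normalizing constant by means of prices.

Papireddygari, Wang, Waggoner, and Pennock [11] prove hardness for the constant log utility market maker and some related rules. They buy every clause of a 2-CNF formula, find a satisfying assignment, and round down the reciprocal of its price. This takes only one query, but the query concerns a security on a single complete outcome, which the languages studied here do not offer.

The closest work is that of Chen et al. [3], whose three proofs each recover the normalizing constant exactly and then decode a count from it. For subset betting, they replace a 0-1 matrix by a positive matrix congruent to it modulo $n!+1$, express prices through permanents of minors, and telescope over markets of decreasing size. For pair and Boolean betting, they evaluate the constant after the first trade, telescope the ratios of prices before and after each later trade, and extract a leading digit.

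We keep their three counting problems, and we take from their pair and Boolean proofs the idea of one large purchase per constraint. Counting through successive ratios is also a standard idea; see Jerrum, Valiant, and Vazirani [10]. What we add is the rounding recurrence, which passes directly from one count to the next. It removes both the recovery of the normalizing constant and its decoding, and it leaves no calculation specific to any one language. We know of no earlier proof of the theorem along these lines.

## 3 Background

### 3.1 Logarithmic Market Scoring Rules

Let $\Omega$ be a finite set of outcomes. A *security* is a set $S\subseteq\Omega$, and each share of it pays one dollar if the outcome lies in $S$. A betting language specifies which securities are traded. The state $Q=(q_S)$ lists the outstanding shares, so the market maker owes $q_\omega=\sum_{S\ni\omega}q_S$ if $\omega$ occurs. For a fixed parameter $b>0$, the cost function and instantaneous prices of LMSR are

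$$C(Q)=b\ln\sum_{\omega\in\Omega}e^{q_\omega/b},\qquad p_S(Q)=\frac{\sum_{\omega\in S}e^{q_\omega/b}}{\sum_{\omega\in\Omega}e^{q_\omega/b}}.\tag{1}$$

The *payment* for a transaction that moves the state from $Q$ to $Q'$ is $C(Q')-C(Q)$.

By a *bet* we mean a disjoint union of securities of the language, given as a list. To buy $L$ shares of a bet $E$ is to buy $L$ shares of each listed security, which raises $q_\omega$ by $L$ exactly when $\omega\in E$. The price $p_E$ is the sum of the listed securities' prices, and so is also given by (1). Bets are only shorthand: every trade and every query stays inside the language.

### 3.2 Complexity of Counting

A problem is #P-hard if an oracle for it allows every function in #P to be computed in polynomial time. As in [3], we use the #P-hardness of three classical problems.

- **Permanent** [12]. Given an $n\times n$ matrix $(a_{i,j})$ of zeros and ones, count the permutations $\sigma$ with $a_{i,\sigma(i)}=1$ for all $i$.
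- **Counting Linear Extensions** [2]. Given a strict partial order $\prec$ on $\{1,\dots,n\}$, count the permutations $\sigma$ with $\sigma(i)<\sigma(j)$ whenever $i\prec j$.
- **#2-SAT** [13]. Given a conjunction of clauses, each a disjunction of two literals, count its satisfying assignments.

Prices, costs, and payments are real numbers. We require of an oracle only that it return them to polynomially many binary places, and we assume that $b$ is available to the same precision. Hardness in this sense implies hardness of exact evaluation.

## 4 Counting with LMSR

Fix bets $E_1,\dots,E_k$, and let

$$G_t=E_1\cap\dots\cap E_t,\qquad n_t=|G_t|,$$

where $G_0=\Omega$. Choose any $L\ge b\ln(4|\Omega|)$. Let $Q^t$ be the state reached from the empty market by buying $L$ shares of each of $E_1,\dots,E_t$.

**Lemma 1.** *We have*

$$\bigl|\,n_t\,p_{E_{t+1}}(Q^t)-n_{t+1}\bigr|\le\tfrac14\qquad(0\le t<k),\tag{2}$$

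$$\bigl|\,e^{(C(Q^t)-tL)/b}-n_t\bigr|\le\tfrac14\qquad(0\le t\le k).\tag{3}$$

*Proof.* In state $Q^t$, give each outcome $\omega$ the weight $e^{(q_\omega-tL)/b}$. An outcome in $G_t$ has weight 1. Any other outcome misses one of the $t$ bets, so its weight is at most $e^{-L/b}\le 1/(4|\Omega|)$. The total weight $\beta$ outside $G_t$ is therefore at most $1/4$. By (1), $e^{(C(Q^t)-tL)/b}=n_t+\beta$, which gives (3).

For $t<k$, let $\alpha\le\beta$ be the weight of $E_{t+1}\setminus G_t$. By (1), the price of $E_{t+1}$ is $p=(n_{t+1}+\alpha)/(n_t+\beta)$. Hence

$$n_t\,p-n_{t+1}=\alpha-p\beta.$$

Both $\alpha$ and $p\beta$ lie in $[0,1/4]$, which gives (2). ∎

**Corollary 2.** *Given $|\Omega|$ and the bets $E_1,\dots,E_k$, an oracle for any one of prices, the cost function, or payments suffices to compute $|E_1\cap\dots\cap E_k|$ in time polynomial in $\log|\Omega|$ and the total length of the bets.*

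*Proof.* With prices, start from $n_0=|\Omega|$ and obtain each $n_{t+1}$ by rounding $n_t\,p_{E_{t+1}}(Q^t)$ to the nearest integer. With the cost function, round $e^{(C(Q^k)-kL)/b}$. With payments, do the same after finding $C(Q^k)$ as the total paid for the purchases plus $C(Q^0)=b\ln|\Omega|$.

Each number being rounded is at most $|\Omega|$. An error of $1/(8|\Omega|)$ in the price of a bet, or of $b/(16|\Omega|)$ in the cost, therefore moves it by at most $1/8$. Since $1/4+1/8<1/2$, polynomially many binary places suffice. ∎

We may take $L$ to be an integer of magnitude $O(\log|\Omega|)$. The theorems of Sections 5 and 6 thus hold even if traders never sell and buy only polynomially many whole shares.

## 5 LMSR for Permutation Betting

Here $\Omega$ consists of the $n!$ rankings of $n$ candidates, and $\sigma(i)$ is the position of candidate $i$ in the ranking $\sigma$.

### 5.1 Subset Betting

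Subset betting offers securities saying that a given candidate takes one of a set of positions, or that a given position goes to one of a set of candidates. We need only the simplest of these, $\langle i|j\rangle=\{\sigma:\sigma(i)=j\}$.

**Theorem 3.** *For subset betting under LMSR, prices, the cost function, and payments are each #P-hard to compute, even if only the securities $\langle i|j\rangle$ are traded.*

*Proof.* Given a 0-1 matrix $(a_{i,j})$, let $E_i$ be the union of the securities $\langle i|j\rangle$ with $a_{i,j}=1$. These securities are disjoint, so $E_i$ is a bet. The permanent is $|E_1\cap\dots\cap E_n|$, and Corollary 2 applies. ∎

For example, take the matrix with rows $110$, $011$, $101$, and let $L=b\ln 24$. The successive prices are $2/3$, $73/98$, and $1200/1777$. Starting from $3!=6$, multiplying and rounding gives $4$, then $3$, and finally the permanent $2$.

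### 5.2 Pair Betting

Pair betting offers the securities $\langle i>j\rangle=\{\sigma:\sigma(i)<\sigma(j)\}$, which pay when $i$ finishes ahead of $j$.

**Theorem 4.** *For pair betting under LMSR, prices, the cost function, and payments are each #P-hard to compute.*

*Proof.* Given a partial order, take the bet $\langle i>j\rangle$ for each pair $i\prec j$. The intersection of these bets is the set of linear extensions, and Corollary 2 applies. ∎

## 6 LMSR for Boolean Betting

Now $\Omega$ consists of the $2^N$ truth assignments to $N$ events. A *literal* is an event or its negation, and the security $\langle\phi\rangle$ is the set of assignments satisfying $\phi$.

In #2-SAT we may assume that $N\ge2$ and that each clause involves two different events. Indeed, a clause $X\lor\lnot X$ can be dropped, and $X\lor X$ can be replaced by $X\lor Y$ and $X\lor\lnot Y$ for any other event $Y$.

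**Theorem 5.** *For Boolean betting under LMSR, prices, the cost function, and payments are each #P-hard to compute if the only securities are disjunctions of two literals. The same holds if the only securities are conjunctions of two literals.*

*Proof.* Each clause $X\lor Y$ of a #2-SAT instance is a bet in either language. In the first it is a security. In the second it is the disjoint union of $\langle X\land Y\rangle$, $\langle X\land\lnot Y\rangle$, and $\langle\lnot X\land Y\rangle$. The intersection of the clauses is the set of satisfying assignments, and Corollary 2 applies. ∎

This completes the proof of all the hardness results of [3], namely its Theorems 1, 3, and 5 and Corollaries 2, 4, 6, and 7.

## 7 Other Market Makers

The recurrence needs little from LMSR: tied outcomes must have equal prices, and outcomes far behind must be cheap. These properties follow from symmetry and bounded loss.

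Suppose that for each outcome space we have a convex differentiable cost function $C$ of the vector $\mathbf q=(q_\omega)\in\mathbb R^\Omega$. Assume its gradient $\mathbf p=(p_\omega)$ is always a probability vector, and set $p_S=\sum_{\omega\in S}p_\omega$. The market maker is *symmetric* if $C$ is unchanged by permuting the coordinates of $\mathbf q$. It has *loss at most $B$* if

$$\max_\omega q_\omega-\bigl(C(\mathbf q)-C(\mathbf 0)\bigr)\le B\qquad\text{for all }\mathbf q.$$

**Theorem 6.** *Suppose such a market maker is symmetric and has loss at most $B$, where $B$ is a positive integer computable in time polynomial in $\log|\Omega|$. With share quantities written in binary, its prices are #P-hard to compute in each language of Theorems 3–5.*

*Proof.* Use the purchases of Section 4 with $L=4B|\Omega|$, which has polynomially many bits. It suffices to prove (2), since the reductions to prices use nothing else. If $n_t=0$, then $n_{t+1}=0$ and (2) holds.

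Otherwise $\max_\omega q_\omega=tL$ in state $Q^t$. Convexity gives $C(\mathbf q)-C(\mathbf 0)\le\mathbf p\cdot\mathbf q$, so the loss bound yields

$$\sum_\omega p_\omega\,(tL-q_\omega)\le B.$$

The factor $tL-q_\omega$ is zero on $G_t$ and at least $L$ elsewhere. Hence the total price $\mu$ outside $G_t$ is at most $B/L=1/(4|\Omega|)$.

Exchanging two outcomes of $G_t$ fixes $\mathbf q$, so by symmetry each of them has price $(1-\mu)/n_t$. Let $\alpha\le\mu$ be the total price of $E_{t+1}\setminus G_t$. Then

$$n_t\,p_{E_{t+1}}(Q^t)-n_{t+1}=n_t\,\alpha-n_{t+1}\,\mu,$$

and both terms on the right lie in $[0,1/4]$. ∎

The theorem applies to the constant log utility market maker of Chen and Pennock [6]. It gives the hardness result of [11], where purchases of a similar size are used, without a query outside the betting language.

## 8 Conclusions

We have shown that one rounding estimate accounts for the hardness of LMSR in subset, pair, and two-event Boolean betting. To treat a further language, it is enough to write a #P-hard counting problem as an intersection of its bets.

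Theorem 6 shows that replacing LMSR by another symmetric convex rule with bounded loss does not remove the difficulty. It does not cover designs that define the cost function directly on the traded securities, such as those of Abernethy, Chen, and Vaughan [1], or the approximate pricing scheme of [3].

## References

[1] J. Abernethy, Y. Chen, and J. Wortman Vaughan. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*, pages 297–306, 2011.

[2] G. Brightwell and P. Winkler. Counting linear extensions is #P-complete. In *ACM Symposium on Theory of Computing*, 1991.

[3] Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. In *ACM Conference on Electronic Commerce*, 2008. Statement numbers refer to arXiv:0802.1362.

[4] Y. Chen, L. Fortnow, E. Nikolova, and D. M. Pennock. Betting on permutations. In *ACM Conference on Electronic Commerce*, 2007.

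[5] Y. Chen, S. Goel, and D. M. Pennock. Pricing combinatorial markets for tournaments. In *ACM Symposium on Theory of Computing*, 2008.

[6] Y. Chen and D. M. Pennock. A utility framework for bounded-loss market makers. In *Conference on Uncertainty in Artificial Intelligence*, pages 49–56, 2007.

[7] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1), 2003.

[8] R. Hanson. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets*, 1(1), 2007.

[9] P. S. Hossain, X. Wang, and F.-Y. Yu. Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972, 2024.

[10] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[11] M. Papireddygari, X. Wang, B. Waggoner, and D. M. Pennock. Efficiency of constant log utility market makers. In *International Conference on Autonomous Agents and Multiagent Systems*, 2026. arXiv:2510.12952.

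[12] L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201, 1979.

[13] L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421, 1979.
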